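# Constraint Private Linear Programming Without Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Roth, Roughgarden, and Ullman showed that a private linear optimization oracle can be turned into a private LP solver that approximately satisfies all but a few constraints. Their proof, like later ones, analyzes multiplicative weights projected onto the set of dense distributions. We give a simpler proof, with the same constants, that has no projection. Each constraint clips its own weight at 1, and some trivial constraints are added to the program. Accuracy is then a counting argument, and privacy follows because no constraint's weight depends on another constraint except through the oracle's answers.

## 1 Introduction

Linear programs often contain one constraint per person: a customer who must be served, or an example that must be classified. A differentially private solver has to hide whether any one of these constraints is present, so it cannot promise to satisfy all of them. Hsu, Roth, Roughgarden, and Ullman [12] proved that it can come close. Given a private oracle for a single weighted average of the constraints, they find a point that nearly satisfies all but fewer than $s$ of them.

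The oracle is only private when no constraint has probability above $1/s$. The usual way to enforce this is to run multiplicative weights and apply a Bregman projection in every round. The projection is also the source of the work in the proof. One must show that it preserves the regret guarantee and, since it couples all the weights, that it is stable when a constraint is added. We show that it can be left out.

### 1.1 Our Results and Techniques

We reprove the main theorem of [12], the accuracy and privacy guarantee for constraint private LPs (Sections 3.1 and 3.2 there). The low-sensitivity solvers and lower bounds of [12] are separate results, which we do not revisit.

**Main Theorem** (see Theorems 5 and 6). *Consider an LP with $m$ constraints and width $\rho$, and an oracle with error $\alpha/3$ that is private on distributions with entries at most $1/s$. There is a constraint private algorithm making $\lceil 36\rho^2\log m/\alpha^2\rceil$ oracle calls such that, if the LP is feasible, then with high probability the output violates fewer than $s$ constraints by more than $\alpha$.*

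We make two changes to ordinary multiplicative weights.

1. **Clipping.** When a weight exceeds 1, we discard the excess.
2. **Padding.** We add $s$ copies of the constraint $0\cdot x\le 0$, each with permanent weight 1.

Every weight is now at most 1 and the total is at least $s$, so normalizing gives a distribution of the required kind. For accuracy, we credit each constraint with its final weight plus all the weight it has discarded. For a suitable number $B$, the credits sum to at most $sB$, while each badly violated constraint has credit more than $B$. Apart from this bookkeeping, the argument uses only two bounds on $e^z$.

The complete proof is in Sections 3.1 and 3.2. Because [12] phrase their theorem in terms of their own algorithm, Section 4 adds an independent, self-contained proof for that algorithm as well.

### 1.2 Related Work

Solving LPs by reweighting constraints goes back to Plotkin, Shmoys, and Tardos [18]. Comparing one weight with the total weight is the standard way to analyze such methods; see Arora, Hazan, and Kale [1].

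Hsu et al. [12] invoke a regret theorem of Herbster and Warmuth [11] and a sensitivity lemma of Hsu, Roth, and Ullman [13]. Bun, Carmosino, and Sorrell [3] use the same projection for private boosting. They found no explicit proof of the required regret bound in the literature, and supply one. The closest work, and the most direct earlier treatment we know, is by Ene, Nguyen, Nguyen, and Vladu [10]. They recast the method through a truncated softmax function and obtain better bounds for positive LPs. Table 1 compares the ingredients.

| Proof | Accuracy rests on | Sensitivity rests on |
|---|---|---|
| [12], [3] | A regret theorem for projected weights | Stability of the projection |
| [10] | Entropy-regularized maximization over the capped simplex, its gradient formula, and a smoothness inequality | Stability of that gradient |
| This paper | Counting discarded weight | Normalizing a vector with one more entry |

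*Table 1: Ingredients of the proofs.*

Capping individual weights is an old idea in boosting, used by Domingo and Watanabe [6] and Servedio [20]. Our credits are related to the potential that Kalai and Kanade [14] use for such weights. Servedio's algorithm halts when the total weight becomes small, and in our notation its round bound grows linearly in $m/s$. Kale [15] and Barak, Hardt, and Kale [2] obtain a logarithmic bound by projecting. Keeping a denominator large to control sensitivity is also a familiar device; for instance, Chu and Zhang [5] use it for private averages. Our contribution is the observation that padding gives clipped weights the logarithmic round bound and the exact violation count, with no projection or stopping test.

A different line of work [16, 9, 5] solves constraint private LPs with rescaled perceptrons. Its guarantees are polynomial in the dimension and are incomparable to the oracle reduction studied here.

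## 2 Differential Privacy Preliminaries

Two systems of constraints are *neighboring* if one is the other with a single constraint appended. Logarithms are natural.

**Definition 1** ([7, 12]). An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-constraint private* if for all neighboring $(A,b)$, $(A',b')$ and all events $S$,
$$\Pr[\mathcal M(A,b)\in S]\le e^\epsilon\Pr[\mathcal M(A',b')\in S]+\delta .$$
If $\delta=0$, we call it *$\epsilon$-private*.

The only outside result needed for the main theorem is composition, which [12] also use.

**Theorem 2** (Dwork, Rothblum, and Vadhan [8]; in this form, Bun and Steinke [4]). *For $\delta\in(0,1)$, an adaptive composition of $T$ mechanisms, each $\epsilon'$-private, is $\big(\epsilon'\sqrt{2T\log(1/\delta)}+T\epsilon'^2/2,\ \delta\big)$-private. In particular, it is $(\epsilon,\delta)$-private when*
$$\epsilon'=\frac{\epsilon}{\sqrt{8T\log(1/\delta)}}\qquad\text{and}\qquad 0<\epsilon\le 8\log(1/\delta).\tag{1}$$

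The second statement needs some upper bound on $\epsilon$, which is left implicit in [12].

We will also use the elementary inequalities
$$1+z\le e^z\quad(z\in\mathbb R),\qquad\qquad e^z\le 1+z+z^2\quad(z\le 3/2).\tag{2}$$

## 3 Constraint Private LPs

Following [12], we work with the feasibility problem
$$\text{find } x\in\mathcal K\quad\text{s.t. } Ax\le b .$$
The constraints $A\in\mathbb R^{m\times d}$, $b\in\mathbb R^m$ are private. The convex set $\mathcal K\subseteq\mathbb R^d$ is public, and may include a condition $c^\top x=\mathrm{OPT}$ representing the objective.

Neighboring runs must use the same parameters, a convention that the privacy proof of [12] also relies on. We therefore set them from a public bound $M\ge m$. For accuracy alone, one can take $M=m$.

Our assumptions on the oracle are those of [12].

**Definition 3.** An *oracle* takes a system $(A,b)$ and a distribution $y$ on its rows, and returns a point $x\in\mathcal K$. It is *$(\alpha,\beta)$-approximate and $\rho$-bounded* if, with probability at least $1-\beta$,
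$$y^\top Ax\le\min_{z\in\mathcal K}y^\top Az+\alpha\qquad\text{and}\qquad\|Ax-b\|_\infty\le\rho .$$

**Definition 4.** An oracle is *$\epsilon'$-private at density $s$* if the probability of any event changes by a factor of at most $e^{\epsilon'}$ between inputs $(y,A,b)$ and $(y',A',b')$, whenever the systems are neighboring and
$$\|y\|_\infty\le 1/s,\qquad\|y'\|_\infty\le 1/s,\qquad\|y-y'\|_1\le 2/s.\tag{3}$$
Here the shorter vector is extended by a zero.

### 3.1 Solving LPs with Clipped Multiplicative Weights

The solver is Algorithm 1. Its dummy constraints hold with equality at every point, so they affect neither feasibility nor width.

> **Algorithm 1: Clipped multiplicative weights**
>
> Input: $(A,b)$, accuracy $\alpha$, width $\rho$, and an integer $1\le s\le M$.
>
> Set $\eta=\dfrac{\alpha}{6\rho^2}$, and fix a positive integer $T\ge\dfrac{36\rho^2\log(M/s)}{\alpha^2}$.
>
> Give each constraint $i\in[m]$ weight $w_i^1=s/M$.
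>
> Prepend $s$ dummy constraints $0\cdot x\le0$, whose weights are always 1.
>
> For $t=1,\dots,T$:
>
> 1. Let $y^t$ be the distribution on all $s+m$ constraints proportional to their weights.
> 2. Call the oracle on $y^t$ and the padded system, obtaining $x^t$.
> 3. For each $i\in[m]$, set
> $$v_i^t=A_ix^t-b_i,\qquad r_i^t=e^{\eta(v_i^t-\alpha/2)},\qquad w_i^{t+1}=\min\{1,\ w_i^tr_i^t\}.$$
>
> Output $\bar x=\frac1T\sum_t x^t$.

With $M=m$, the number of rounds in [12], namely $36\rho^2\log m/\alpha^2$ rounded up, is a valid choice of $T$. Each round takes $O(md+s)$ arithmetic operations besides the oracle call.

**Theorem 5.** *Let $0<\alpha\le9\rho$ and $\beta\in(0,1)$, and suppose the LP is feasible. Run Algorithm 1 with an $(\alpha/3,\beta/T)$-approximate, $\rho$-bounded oracle. Then $\bar x\in\mathcal K$, and with probability at least $1-\beta$, fewer than $s$ constraints have $A_i\bar x>b_i+\alpha$.*

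*Proof.* Convexity gives $\bar x\in\mathcal K$. All $T$ oracle calls succeed with probability at least $1-\beta$; assume that they do. Sums over $i$ will range over the $m$ real constraints. Put $\kappa=\alpha^2/(36\rho^2)$, so that
$$\eta^2\rho^2=\kappa,\qquad\eta\alpha=6\kappa,\qquad w_i^1\ge e^{-\kappa T}.$$
Let $\sigma_i^t=w_i^tr_i^t-w_i^{t+1}\ge0$ be the weight that constraint $i$ discards in round $t$. Define its *credit* by
$$H_i\;=\;w_i^{T+1}+\sum_t\sigma_i^t\;=\;w_i^1+\sum_tw_i^t(r_i^t-1).$$

*The credits sum to at most $s(1+2\kappa T)$.* Comparing $x^t$ with a feasible point, the oracle guarantee gives $\sum_iw_i^tv_i^t\le\frac\alpha3\big(s+\sum_iw_i^t\big)$. Multiplying by $\eta$ and rearranging,
$$\sum_iw_i^t(\eta v_i^t-2\kappa)\le2\kappa s.$$
Since $|\eta v_i^t|\le\eta\rho\le3/2$, the inequalities (2) give
$$r_i^t-1=\frac{e^{\eta v_i^t}}{e^{3\kappa}}-1\le\frac{1+\eta v_i^t+\kappa}{1+3\kappa}-1=\frac{\eta v_i^t-2\kappa}{1+3\kappa}.$$
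Hence $\sum_iw_i^t(r_i^t-1)\le2\kappa s$ in every round. The initial weights sum to at most $s$, so $\sum_iH_i\le s(1+2\kappa T)$.

*A constraint with $A_i\bar x>b_i+\alpha$ has credit more than $1+2\kappa T$.* In every round,
$$w_i^tr_i^t\le w_i^{t+1}e^{\sigma_i^t}.$$
This is an equality if nothing is discarded, and otherwise it reads $1+\sigma_i^t\le e^{\sigma_i^t}$. Multiplying over $t$, cancelling, and using $w\le e^{w-1}$, we get
$$w_i^1\prod_tr_i^t\;\le\;w_i^{T+1}e^{\sum_t\sigma_i^t}\;\le\;e^{H_i-1}.$$
The left side equals $w_i^1e^{\eta T(A_i\bar x-b_i-\alpha/2)}$, which exceeds $e^{-\kappa T}e^{3\kappa T}$. So $H_i>1+2\kappa T$.

Credits are nonnegative, so there are fewer than $s$ such constraints. ∎

### 3.2 Achieving Constraint Privacy

The privacy guarantee does not require the LP to be feasible or the oracle to be accurate.

**Theorem 6.** *Let $\epsilon,\delta,\epsilon'$ satisfy (1), and suppose the oracle is $\epsilon'$-private at density $s$. Then Algorithm 1 is $(\epsilon,\delta)$-constraint private.*

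*Proof.* Take two neighboring systems, which remain neighboring after padding, and fix the earlier answers $x^1,\dots,x^{t-1}$. The weight of a constraint is determined by these answers and by that constraint alone. So the shared constraints have the same weights in both runs. Each of these weights is at most 1, and their total $Z$ is at least $s$ because of the dummies.

Let $u\le1$ be the weight of the extra constraint. Both distributions have entries at most $1/s$, and their $\ell_1$ distance is
$$Z\Big(\frac1Z-\frac1{Z+u}\Big)+\frac u{Z+u}=\frac{2u}{Z+u}\le\frac2s .$$
Thus (3) holds, and round $t$ is $\epsilon'$-private. By Theorem 2, the sequence $(x^1,\dots,x^T)$ is $(\epsilon,\delta)$-private, and hence so is its average. ∎

This completes the proof of the main theorem.

### 3.3 Private Fractional Set Cover

As an example, we recover the application given in [12]. There are $d$ sets with public costs $c_j>0$. Person $i$ contributes the constraint $a_i\cdot x\ge1$, where $a_i\in\{0,1\}^d$ records the sets that cover them. As in [12], the value $\mathrm{OPT}$ is treated as public, and
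$$\mathcal K=\{x\in\mathbb R^d_+ : c^\top x=\mathrm{OPT}\}.$$
Let $\rho=\mathrm{OPT}/\min_jc_j\ge1$, and assume $M\ge2$.

**Corollary 7.** *Let $0<\alpha\le9\rho$, $\beta,\delta\in(0,1)$, $0<\epsilon\le8\log(1/\delta)$, and $T=\lceil36\rho^2\log M/\alpha^2\rceil$. There is an efficient $(\epsilon,\delta)$-constraint private algorithm that, on a feasible instance and with probability at least $1-\beta$, finds $\bar x\in\mathcal K$ with $a_i\cdot\bar x\ge1-\alpha$ for all but*
$$O\!\left(\frac{\rho^2\sqrt{\log M\,\log(1/\delta)}\ \log(dT/\beta)}{\alpha^2\epsilon}\right)$$
*people.*

*Proof.* We use the exponential mechanism of McSherry and Talwar [17]. Given $d$ scores of sensitivity $\Delta$, it is $\epsilon'$-private, and with probability at least $1-\gamma$ it selects a score within $(2\Delta/\epsilon')\log(d/\gamma)$ of the largest.

Give the vertex $z_j=(\mathrm{OPT}/c_j)e_j$ of $\mathcal K$ the score $\sum_iy_i\,(a_i\cdot z_j)$, to which dummy rows contribute zero. Since $a_i\cdot z_j\in[0,\rho]$, the resulting oracle is $\rho$-bounded, and under (3) the scores have sensitivity $\Delta=2\rho/s$. A linear function on $\mathcal K$ is optimized at a vertex, so the oracle is $(\alpha/3,\beta/T)$-approximate for
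$$s=\left\lceil\frac{12\rho\log(dT/\beta)}{\alpha\epsilon'}\right\rceil,$$
with $\epsilon'$ as in (1). If $s>M$, output a fixed point of $\mathcal K$. Otherwise, apply Theorems 5 and 6. ∎

## 4 Dense Multiplicative Weights

Nothing above depends on this section. Here we show that tracking the excess over the cap also gives a short proof for the algorithm of [12] itself. That algorithm uses no padding, so this also covers oracles designed for a class of matrices that excludes zero rows.

The algorithm has losses $\frac12-\frac{v_i^t}{2\rho}$ and learning rate $\frac{\alpha}{6\rho}$, where again $v_i^t=A_ix^t-b_i$. Put $\mu=\alpha/(12\rho^2)$ and $V_i^t=\mu\sum_{\tau<t}v_i^\tau$. Writing out the projection, which requires $s\le m$, the distribution sent to the oracle is
$$y_i^t=\frac1s\min\big\{1,\ e^{V_i^t-\theta^t}\big\},$$
where $\theta^t$ is the largest number for which these entries sum to 1. The output is $\bar x=\frac1T\sum_tx^t$.

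**Theorem 8.** *Theorems 5 and 6 also hold for this algorithm, with the same choices of $T$.*

*Proof.* For privacy, fix the earlier answers. Adding a constraint can only raise $\theta^t$, so no existing entry of $y^t$ increases. Together these entries lose exactly the mass of the new entry, which is at most $1/s$. This gives (3), and Theorem 2 applies.

For accuracy, assume again that all oracle calls succeed. Define
$$o_i^t=\max\{0,\ V_i^t-\theta^t\},\qquad\Phi^t=\theta^t+\frac1s\sum_io_i^t,$$
so that $y_i^t=\frac1se^{V_i^t-\theta^t-o_i^t}$ and $\Phi^1=\log(m/s)$. Then
$$
\begin{aligned}
\log\sum_iy_i^te^{\mu v_i^t}
&=\log\sum_iy_i^{t+1}e^{\theta^{t+1}-\theta^t+o_i^{t+1}-o_i^t}\\
&\ge\theta^{t+1}-\theta^t+\sum_iy_i^{t+1}(o_i^{t+1}-o_i^t)\;\ge\;\Phi^{t+1}-\Phi^t .
\end{aligned}
$$
The first inequality is Jensen's. The second holds because $y_i^{t+1}\le1/s$, with equality whenever $o_i^{t+1}>0$.

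By (2), feasibility, and the oracle guarantee, the left side is at most $\mu\alpha/3+\mu^2\rho^2=5\mu\alpha/12$. Our choice of $T$ gives $\Phi^1\le\mu\alpha T/3$, so $\Phi^{T+1}\le\frac34\mu\alpha T$. If a set $S$ of $s$ constraints all had $A_i\bar x>b_i+\alpha$, we would get the contradiction
$$\mu\alpha T<\frac1s\sum_{i\in S}V_i^{T+1}\le\frac1s\sum_{i\in S}\big(\theta^{T+1}+o_i^{T+1}\big)\le\Phi^{T+1}.\qquad∎$$

**Remark 9.** The potential in this section is not new. Up to the additive constant $\log s$, it equals the truncated softmax of Ene et al. [10], and its threshold form is that of Rockafellar and Uryasev [19]. Writing it this way removes the need for its variational description or its gradient.

## 5 Discussion

The projection in the constraint private solver has two jobs: it keeps each weight small, and it keeps the total weight large. Clipping does the first job and padding does the second, and neither makes one constraint's weight depend on another's.

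For packing and covering programs, Ene et al. [10] reduce the number of rounds from quadratic to linear in the width, and they also treat mixed packing-covering programs. We have not pursued these refinements, and it would be interesting to know whether all of them survive the removal of the projection.
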